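# The Exact Value of Cooperation in Multiview Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are described by several views, one may train a learner on each view and let the learners exchange their failures. The Mumbo algorithm of Koço and Capponi does so with one cost matrix per view. This paper determines how much any such cooperation can achieve. For every schedule of exchanges, every loss, and every joint law of the label and of reference classifiers on the views, the optimal risk is the value of an explicit finite linear program. It is attained with one cost matrix and one call to a learner at each step of the schedule. No algorithm does better, even with exact learners, unlimited computation and $\exp(o(\sqrt d))$ calls, where $e^d$ bounds the number of classifiers per view. The exponent $\sqrt d$ is optimal.

Two cases are then worked out. Under the logarithmic loss, the price of late fusion is exactly the synergy of partial information decomposition. For every noise-free fusion rule, the optimal rate of cooperative boosting is a Chernoff coefficient, and a multiplicative update comes arbitrarily close to it.

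**Keywords:** Boosting, Multiview Learning, Cooperation, Lower Bounds, Synergy.

## 1 Introduction

In speech processing, image indexing or biology, an object often comes with several descriptions, or views, each of which has its own learning algorithm. The simplest way to use them is late fusion: the views are trained separately and their classifiers are combined afterwards [2]. Koço and Capponi [1] objected that a view trained in this way never learns where the others fail. Their algorithm, Mumbo, keeps one cost matrix per view and updates it from the results of all the views.

Their proposal raises a general question. What is the smallest risk that views can reach by exchanging their failures, and how should they do it? An answer should say what late fusion loses, what each further exchange gains, and whether separate cost matrices are needed.

For one learner called once per round, optimal boosting strategies are known [4–7]. When many calls are made in parallel, the known lower bounds lose constant factors in the number of rounds, and they let the learner return deliberately mediocre classifiers [8–10]. For several views, recent work analyses protocols in which the parties pass predictions to one another [11–14]. To our knowledge, the optimal risk over all algorithms was unknown even for two views and one round.

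We determine it for every schedule of exchanges. The principle is that a learner need not return the classifier one hopes for. It may return an *imitation*, which has the same joint law with the label and with everything that the view has been told so far. We prove that the optimal risk is the Bayes risk of the worst system of imitations.

Section 2 defines this value and derives an algorithm from its dual program. Section 3 proves that the algorithm is optimal. The main work is the lower bound, where an exact learner over a fixed class must reveal essentially one imitation per step, however many calls it receives. Section 4 applies the result to late fusion and to cooperative boosting. Section 5 discusses earlier work.

## 2 The Cooperation Algorithm

### 2.1 Principles and Assumptions

An example is a pair $(x,y)$, where $x\in X_1\times\dots\times X_m$ and $y$ belongs to a set $\mathcal Y$ of $k$ labels. A classifier on view $j$ maps $X_j$ to a finite set $\mathcal Z$, for instance $\mathcal Z=\mathcal Y$. We write $h(x)$ for its value on the $j$th component of $x$.

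A *problem of size $d$* consists of a distribution of examples and, for each view $j$, a class $H_j$ of at most $e^d$ classifiers together with a learner. A *call* gives the learner finitely many points $x_i$ and a real cost matrix $\mathbf C$. The learner returns a minimizer of $\sum_i\mathbf C(i,h(x_i))$ over $H_j$, with ties broken by a fixed rule. The classes are accessible only through calls.

The problem has *profile* $P$ if there are *reference classifiers* $h_j^*\in H_j$ such that, for a random example $(X,Y)$,
$$(Y,Z)\sim P,\qquad\text{where } Z=(h_1^*(X),\dots,h_m^*(X)).$$
The reference classifiers are unknown. The profile records how strong the views are and how they complement one another.

Prior knowledge is a nonempty polytope $\mathcal P$ of profiles. For example, one may know that a major view errs on at most a tenth of the examples, and that the minor views are all correct on at least half of those.

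We fix a finite set $A$ of decisions and a loss $\ell:A\times\mathcal Y\to[0,1]$. The loss of a randomized decision is its average loss. For a finite random variable $W$, the Bayes risk is
$$R(Y\mid W)=\min_a\ \mathbb E\,\ell(a(W),Y).$$
Joint training over $H_1\times\dots\times H_m$ and over all combination rules would reach $R(Y\mid Z)$, given enough examples.

### 2.2 Framework and Notations

**Definition 1 (schedule).** A schedule is a finite partially ordered set $(\Pi,\prec)$ of *events*. Each event $v$ belongs to a view $j(v)$, and the events of each view form a nonempty chain.

The relation $u\prec v$ means that the outcome of $u$ is available at $v$. Two schedules on the events $(t,j)$, with $t\le r$ and $j\le m$, are of special interest.

- In $\mathrm{Coop}_r$, $(s,j')\prec(t,j)$ whenever $s<t$. This is the schedule of Mumbo, and $\mathrm{Coop}_1$ is late fusion.
- In $\mathrm{Iso}_r$, one also requires $j'=j$. Each view is boosted in isolation before the fusion.

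**Definition 2 (scheme).** A scheme following $\Pi$ receives $n$ independent examples and makes at most $T$ calls in total. At event $v$ it sends a batch of calls to learner $j(v)$. The batch may depend on the whole sample, on random bits, and on the classifiers returned at events $u\prec v$, which are known on their entire domain. At the end, the scheme uses all it has received to output any randomized predictor.

The numbers $n$ and $T$ do not depend on the instance spaces. Computation is unlimited.

**Definition 3 (imitation and value).** An imitation is a random vector $(Y,Z,W)$, with $W=(W_v)_{v\in\Pi}\in\mathcal Z^\Pi$, such that for every event $v$
$$(Y,W_{\prec v},W_v)\ \overset{d}{=}\ (Y,W_{\prec v},Z_{j(v)}). \tag{1}$$
Here $W_{\prec v}=(W_u)_{u\prec v}$. The value of the schedule is
$$V_\Pi(\mathcal P)=\max\{R(Y\mid W):\ (Y,Z,W)\text{ is an imitation and }\mathrm{law}(Y,Z)\in\mathcal P\}.$$

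We write $V_\Pi(P)$ when $\mathcal P=\{P\}$. The choice $W_v=Z_{j(v)}$ is always an imitation. The constraints (1) are linear in the joint law, and the Bayes risk is a minimum of finitely many linear functions. Thus the value is that of a finite linear program.

### 2.3 The Core of the Algorithm

A *certificate* consists of a randomized decision rule $a$ on $\mathcal Z^\Pi$ and of real functions $c_v$ and $\varphi$ such that, for all $y,z,w$,
$$\ell(a(w),y)\le\varphi(y,z)+\sum_{v\in\Pi}\big[c_v(y,w_{\prec v},w_v)-c_v(y,w_{\prec v},z_{j(v)})\big]. \tag{2}$$

**Lemma 1 (duality).** Every certificate satisfies $\mathbb E_P\varphi\ge V_\Pi(P)$ for all $P$. Some certificate satisfies $\mathbb E_P\varphi\le V_\Pi(\mathcal P)$ for all $P\in\mathcal P$.

*Proof.* Let $\Gamma_c$ denote the sum in (2). A law $Q$ of $(Y,Z,W)$ satisfies (1) if and only if $\mathbb E_Q\Gamma_c=0$ for all $c$. Taking expectations in (2) gives the first claim.

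Let $\mathcal K$ be the polytope of all laws of $(Y,Z,W)$ whose $(Y,Z)$-marginal lies in $\mathcal P$. By the minimax theorem, some randomized rule $a$ has expected loss at most $V_\Pi(\mathcal P)$ under every imitation law in $\mathcal K$. Linear programming duality then gives multipliers $c$ for the constraints (1) such that
$$\mathbb E_Q[\ell(a(W),Y)-\Gamma_c]\le V_\Pi(\mathcal P)\quad\text{for all }Q\in\mathcal K.$$
Put $\varphi(y,z)=\max_w[\ell(a(w),y)-\Gamma_c(y,z,w)]$, so that (2) holds. Apply the last display with $(Y,Z)\sim P$ and with $W$ a maximizer. □

The multipliers serve as cost matrices.

**Algorithm 1.** Given a sample $(x_i,y_i)_{i\le n}$ and a certificate as in the second claim of Lemma 1:

1. At each event $v$, form the matrix $\mathbf C_v(i,z)=c_v\big(y_i,(h_u(x_i))_{u\prec v},z\big)$.
2. Call learner $j(v)$ once on $\mathbf C_v$, and let $h_v$ be its answer.
3. After the last event, output $x\mapsto a\big((h_v(x))_{v\in\Pi}\big)$.

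On $\mathrm{Coop}_r$, this has the structure of Mumbo: each view has its own cost matrix, whose $i$th row depends on how all the views have treated example $i$ so far.

## 3 Properties of the Algorithm

### 3.1 Bounding the Risk of the Algorithm

**Theorem 1 (upper bound).** On every problem of size $d$ with a profile in $\mathcal P$, Algorithm 1 has expected risk at most
$$V_\Pi(\mathcal P)+\sqrt{|\Pi|d/(2n)}.$$
Moreover, there is a scheme that needs no prior knowledge and makes $B$ calls per event, with $B$ independent of $d$ and $n$. Its expected risk is at most $V_\Pi(P)+\sqrt{(|\Pi|d+\ln B)/(2n)}$ for every profile $P$ of the problem.

*Proof.* Apply (2) to example $i$, with $z_j=h_j^*(x_i)$ and $w_v=h_v(x_i)$, and sum over $i$. Event $v$ contributes
$$\sum_i\mathbf C_v(i,h_v(x_i))-\sum_i\mathbf C_v(i,h^*_{j(v)}(x_i))\le0.$$
So the empirical risk is at most the empirical mean of $\varphi(Y,Z)$, whose expectation is $\mathbb E_P\varphi\le V_\Pi(\mathcal P)$.

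The output belongs to a fixed set of at most $e^{|\Pi|d}$ predictors. By Hoeffding's maximal inequality, the largest excess of risk over empirical risk in this set has expectation at most $\sqrt{|\Pi|d/(2n)}$.

For the second claim, the certificates form a polyhedron that does not depend on $P$. By Lemma 1, $V_\Pi(P)$ is the minimum of $\mathbb E_P\varphi$ on it, and the minimizers form a face. Choose one certificate in each of the $B$ nonempty faces. Run the corresponding algorithms side by side and keep the output of smallest empirical risk. The same argument applies. □

### 3.2 Hiding a Classifier from an Exact Learner

For the lower bound, we need a family of classifiers that wins against a hidden classifier on almost any call. Many independent copies of the hidden classifier would win, but together they would reveal too much about the labels. We use copies that nearly always agree with each other.

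Fix $\eta,\kappa,\theta\in(0,1/2]$, and put
$$L=\ln(1/\kappa),\qquad p=\frac{\eta}{4+2L},\qquad M=\lceil\theta^{-3/p}\rceil.$$

**Definition 4 (spread).** Let $\nu$ be a law on a finite set $\Omega$. Draw a *master* from $\nu$. Independently, declare the position *open* with probability $\eta$. Then produce $M$ *copies*.

- If the position is open, the copies are fresh independent draws from $\nu$.
- Otherwise each copy, independently, is a fresh draw with probability $\kappa$ and is the master with probability $1-\kappa$.

The *state* is a symbol $*$ if the position is open, and the master otherwise. For a product law $\nu=\nu_1\otimes\dots\otimes\nu_N$, do this independently at each position. This gives a state $s$ and copies $\omega^1,\dots,\omega^M\in\Omega^N$, which are independent and identically distributed given $s$.

Write $Kg(s)=\mathbb E[g(\omega^1)\mid s]$. The next lemma is a reverse hypercontractive inequality in the sense of [20, 21]. It matters that $p$ depends only logarithmically on $\kappa$.

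**Lemma 2.** If $g\ge0$ and $\mathbb E_\nu g>0$, then $\mathbb E[(Kg)^{-p}]\cdot\mathbb E_\nu[g^p]\le1$.

*Proof.* First take $N=1$ and normalize $\mathbb E_\nu g=1$. Define $u\ge-L$ by $e^u=(1-\kappa)g+\kappa$. Then $\mathbb E_\nu e^u=1$ and
$$\mathbb E[(Kg)^{-p}]=\eta+(1-\eta)\mathbb E_\nu e^{-pu}.$$
Concavity gives $e^{pu}\ge(1-\kappa)g^p+\kappa$ and $\mathbb E_\nu g^p\le1$. Hence $\mathbb E_\nu g^p\le\mathbb E_\nu e^{pu}$.

Let $\psi(u)=e^u-1-u\ge0$, so that $\mathbb E_\nu u=-\mathbb E_\nu\psi(u)$. We obtain
$$
\begin{aligned}
\mathbb E[(Kg)^{-p}]+\mathbb E_\nu g^p-2
&\le \mathbb E_\nu[\eta pu+\psi(pu)+\psi(-pu)]\\
&=\mathbb E_\nu[2(\cosh(pu)-1)-\eta p\,\psi(u)].
\end{aligned}
$$
The last integrand is nonpositive.

- For $u\ge0$, comparing power series gives $2(\cosh(pu)-1)\le2p^2\psi(u)\le\eta p\,\psi(u)$.
- For $-L\le u<0$, we have $p|u|\le1$, so $2(\cosh(pu)-1)\le2p^2u^2=\eta pu^2/(2+L)$. Also $\psi(u)\ge u^2/(2+|u|)$, because $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$.

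The two expectations have sum at most $2$, so their product is at most $1$.

For general $N$ we use the standard tensorization. By continuity, assume $g>0$. With $\|g\|_q=(\mathbb E g^q)^{1/q}$, the claim reads $\|Kg\|_{-p}\ge\|g\|_p$. Let $K_1$ act on the first position, and put $G(\omega_1)=\|g(\omega_1,\cdot)\|_p$. For each first state $s_1$,
$$\|Kg(s_1,\cdot)\|_{-p}\ge\|K_1g(s_1,\cdot)\|_p\ge K_1G(s_1).$$
The first inequality is the induction hypothesis. The second is the concavity of $\|\cdot\|_p$ on positive functions. Now take $\|\cdot\|_{-p}$ over $s_1$ and apply the case $N=1$ to $G$. □

**Lemma 3 (a spread wins under any criterion).** Let $\sigma$ map $\Omega^N$ to a totally ordered set. Let $\omega^1,\dots,\omega^M$ be a spread of $\nu$, and let $\omega'\sim\nu$ be coupled to it in any way. Then
$$\Pr\big[\min_l\sigma(\omega^l)>\sigma(\omega')\big]\le3\theta.$$

*Proof.* Let $\tau$ be the smallest value of $\sigma$ such that $E=\{\sigma\le\tau\}$ has $\nu(E)\ge\theta$. Then $\Pr[\sigma(\omega')<\tau]<\theta$. By Lemma 2 and Markov's inequality,
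$$\Pr[K\mathbf 1_E(s)<\theta^{2/p}]\le\theta^2/\nu(E)\le\theta.$$
For any other state, all the copies miss $E$ with probability at most $\exp(-M\theta^{2/p})\le e^{-1/\theta}\le\theta$. □

### 3.3 Bounding the Risk of Every Scheme

Our hard problems are random tables. Let $(Y,G)$ be a finite random vector, where $G$ has coordinates in $\mathcal Z$. Give each view $j$ a set of these coordinates, one of which is called $Z_j$, and suppose $(Y,Z)\sim P$.

Draw $N$ independent copies $(Y_i,G_i)$. Each coordinate of $G$ defines a *row*, which is a classifier on $\{1,\dots,N\}$. Take $X_j=\{1,\dots,N\}$, and let $H_j$ consist of the rows given to view $j$. The examples are $((i,\dots,i),Y_i)$. Learners break ties lexicographically on $\mathcal Z^N$. For a list $I$ of coordinates, $G_I$ denotes the corresponding part of $G$.

**Lemma 4 (random tables).** Let $\mathcal I$ be a finite set of lists such that $R(Y\mid G_I)\ge R_0$ for all $I\in\mathcal I$. Run a scheme on examples drawn uniformly from the table. Suppose that, for every $N$, with probability at least $1-\delta$ its answers are the rows of some list in $\mathcal I$. Then for every $\delta'>\delta$ there is a problem of profile exactly $P$, with classes of the above form, on which its expected risk is at least $R_0-\delta'$.

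*Proof.* Fix $I\in\mathcal I$. Let $f_I$ be the output of the scheme when it is fed the rows of $I$ as answers, with a fixed default if the list does not fit the run.

Condition on the random bits, the sample and these rows. Then $f_I$ is fixed, and the labels outside the sample are independent. At such a point $i$, the conditional expected loss is at least
$$\min_{a\in A}\mathbb E[\ell(a,Y)\mid G_I=G_{i,I}].$$
As $N\to\infty$, the average of these bounds tends in probability to $R(Y\mid G_I)$. By Chebyshev's inequality, the risk of $f_I$ under the uniform distribution is at least $R_0-o(1)$ with probability $1-o(1)$. Since $\mathcal I$ is finite, this holds for all $I$ simultaneously. The expected risk of the scheme is therefore at least $R_0-\delta-o(1)$.

With probability $1-o(1)$, every point of the support of $P$ occurs in the table. In that case, divide the mass $P(y,z)$ equally among the examples on which $(Y,Z)=(y,z)$. This distribution has profile exactly $P$, and its total variation distance from the uniform one tends to $0$ in probability. Using it for the $n$ training examples and the test example changes the expected risk by $o(1)$. For large $N$, some table has the required property. □

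**Theorem 2 (lower bound).** Let $\Pi$ have at most $r$ events per view, let $P$ be any profile, and let $\varepsilon,\beta\in(0,1)$. Consider any scheme following $\Pi$ with at most $T\ge1$ calls and any sample size. There is a problem of profile $P$ and size
$$d\le C\,\frac{mr^3}{\varepsilon}\,\ln^2\frac{2rT}{\varepsilon\beta}$$
on which its expected risk is at least $(1-\varepsilon)V_\Pi(P)-\beta$. The constant $C$ is absolute.

*Proof.* Fix an imitation $(Y,Z,W)$ that attains $V_\Pi(P)$. Use spreads with
$$\eta=\frac{\varepsilon}{2mr^2},\qquad\kappa=\frac{\varepsilon}{2rT},\qquad\theta=\frac{\beta}{6rT}.$$

**Step 1: one column per event.** For an event $v$ of view $j$, let $v^+$ be the next event of that view. If $v$ is the last one, let $v^+$ be a formal symbol with $W_{v^+}=Z_j$. Every predecessor of $v$ precedes the next event, so (1) gives in both cases
$$(Y,W_{\prec v},W_{v^+})\overset d=(Y,W_{\prec v},Z_j)\overset d=(Y,W_{\prec v},W_v). \tag{3}$$

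Going backwards along each view, we build a random column $F_v$ of elements of $\mathcal Z$. Each entry is marked *clean* or *dirty*. We maintain two properties:

- the clean entries of $F_v$ equal $W_v$;
- the vector of marks is independent of $(Y,Z,W)$.

The column of the formal symbol is the single clean entry $Z_j$.

Suppose the joint law of $F_{v^+}$ and $(Y,Z,W)$ has been defined. Let $\nu$ be the conditional law of $F_{v^+}$ given $(Y,W_{\prec v})$. Take the conditional law of the marked column $F_{v^+}$ given $(Y,W_{\prec v},W_{v^+})$, substitute $W_v$ for the value of $W_{v^+}$, and draw a marked master from it.

By (3), the master has law $\nu$ given $(Y,W_{\prec v})$. Its clean entries equal $W_v$. Whatever the value of $(Y,Z,W)$, its marks have the law of the marks of $F_{v^+}$.

Form a spread of $\nu$ from this master, and let $F_v$ be the concatenation of its $M$ copies. Fresh copies are marked dirty, and the others inherit the marks of the master. Both properties are preserved.

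All these draws use new randomness. Thus, given $(Y,Z,W)$, the marked columns are independent, and the law of $F_v$ depends only on $(Y,W_{\prec v},W_v)$.

**Step 2: the classes.** Let $G$ consist of $Z$ and all the columns $F_v$, $v\in\Pi$. Give view $j$ the coordinate $Z_j$ and the columns of its events. Then
$$|H_j|\le1+M+\dots+M^r\le2M^r.$$
Since $\ln M=O(\eta^{-1}\ln(1/\kappa)\ln(1/\theta))$, the size is as claimed.

**Step 3: a few rows reveal little more than $W$.** Let $\mathcal I$ be the set of lists of at most $T$ coordinates taken from the columns $F_v$, $v\in\Pi$.

By induction along a view, any $q$ given entries of one column are all clean except with probability at most $r(\eta+q\kappa)$. There are at most $mr$ columns. So the event $E_I$ that all entries of a list $I\in\mathcal I$ are clean has probability at least
$$1-mr^2\eta-rT\kappa=1-\varepsilon.$$
This event is independent of $(Y,W)$, and on it $G_I$ is a fixed function of $W$. For every rule $a$, it follows that
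$$\mathbb E\,\ell(a(G_I),Y)\ge\Pr(E_I)\,R(Y\mid W)\ge(1-\varepsilon)V_\Pi(P). \tag{4}$$

**Step 4: the learners do not run ahead of the schedule.** In the table, let $\mathcal F_v$ be the set of rows that come from $F_v$. A call defines a total order on $\mathcal Z^N$, by cost and then lexicographically. The learner returns the smallest row of its class.

Define the *truncated run* by answering each call at event $v$ with the smallest row among the sets $\mathcal F_u$ with $u\preceq v$ and $j(u)=j(v)$.

Let $\mathcal G_v$ be the information consisting of:

- the random bits and the sample indices;
- the values of $Y$, $W_{\prec v}$ and $(F_u)_{u\prec v}$ at all $N$ points.

By induction on the schedule, $\mathcal G_v$ determines the calls made at $v$ in the truncated run. Also $\mathcal G_v\subseteq\mathcal G_w$ when $v\preceq w$.

Fix an event $w$. For $u\prec w$, the column $F_u$ is drawn from $(Y,W_{\prec u},W_u)$, which is part of $(Y,W_{\prec w})$, with independent randomness. So once $(Y,W_{\prec w})$ is given, conditioning on these columns does not change the laws of $F_w$ and $F_{w^+}$.

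Consequently, given $\mathcal G_w$, the $N$ columns $F_{w^+}$ have a product law, and the $N$ columns $F_w$ form a spread of that law. Take any total order on rows determined by $\mathcal G_w$, and score an array by its smallest row. Lemma 3 gives
$$\Pr[\min\mathcal F_w>\min\mathcal F_{w^+}\mid\mathcal G_w]\le3\theta. \tag{5}$$

Now consider a call made at $v$ in the truncated run. Apply (5) to all events $w\succeq v$ of the same view. Except with probability at most $3r\theta$ given $\mathcal G_v$, the smallest row of $\mathcal F_v$ is no larger than any later row of that view, including the reference classifier. The truncated answer is then the true answer.

By a union bound over the calls, the truncated and true runs coincide except with probability at most $3rT\theta=\beta/2$. The answers of the truncated run are the rows of a list in $\mathcal I$. Lemma 4 and (4) complete the proof. □

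### 3.4 The Optimal Risk

**Theorem 3 (the value of cooperation).** Fix $\Pi$, $\mathcal P$ and $\ell$. Let $d\to\infty$, with $n/d\to\infty$ and $|\Pi|\le T\le\exp(o(\sqrt d))$. Consider the minimax expected risk of schemes following $\Pi$, over problems of size $d$ with a profile in $\mathcal P$. This risk tends to $V_\Pi(\mathcal P)$, and Algorithm 1 attains the limit.

*Proof.* The upper bound is Theorem 1. For the lower bound, choose $P\in\mathcal P$ with $V_\Pi(P)=V_\Pi(\mathcal P)$. For fixed $\varepsilon$ and $\beta$, Theorem 2 applies once $d$ is large. Then let $\varepsilon,\beta\to0$. □

Thus one call per event is as good as $\exp(o(\sqrt d))$ calls. This range cannot be enlarged.

**Proposition 1 (the exponent is optimal).** There is a two-view profile whose late fusion value is $1/4$ for the zero-one loss, but on which, for every $\varepsilon\in(0,1/2)$, a late fusion scheme reaches risk $5\varepsilon$ with $\exp(O(\sqrt d\,\ln(1/\varepsilon)))$ calls.

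*Proof.* Let $Y$ be a uniform bit. Let $Z=(1,1)$ if $Y=1$, and let $Z$ be uniform on $\{(0,1),(1,0)\}$ otherwise. An imitation equals $(1,1)$ on all positive examples and on at most half of the negative ones. One half is possible, so the value is $1/4$.

Put $q=\lceil\sqrt{d+1}\rceil$ and $\tau=(\varepsilon/e)^q/2$. To form a call, draw $q$ sample indices independently and uniformly. Charge $1$ for predicting $1$ on a drawn example, and $q+1$ for predicting $0$ on a positive example. Comparison with $h_j^*$ shows that the answer is $1$ on all positive sample points. If $h_j^*$ vanishes on all the draws, so does the answer.

Let $E$ be the set of sample indices at which $h_j^*$ vanishes but the answer vanishes with probability less than $\tau$. Suppose $|E|\ge\varepsilon n$. All the draws fall in $E$ with probability at least $\varepsilon^q$.

Given this, consider the classifiers that vanish on less than a fraction $e^{-q}$ of $E$. The probability that one of them vanishes on all the draws is at most $e^{d-q^2}<1/2$. So the answer vanishes on an expected fraction at least $\tau$ of $E$, a contradiction. Hence $|E|<\varepsilon n$.

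Make $\lceil\tau^{-1}\ln(1/\varepsilon)\rceil$ independent calls to each view, and output the conjunction of all the answers. Its expected training error is at most $4\varepsilon$. For large $n$, the maximal inequality used in Theorem 1 bounds its expected risk by $5\varepsilon$. □

## 4 The Value of Particular Schedules

### 4.1 Late Fusion

Let $\Delta_P$ be the set of laws of $(Y,Z)$ under which each pair $(Y,Z_j)$ has the same law as under $P$. The *synergy* of Griffith and Koch [15] and of Bertschinger et al. [16] is
$$\mathrm{Syn}(P)=I_P(Y;Z)-\min_{Q\in\Delta_P}I_Q(Y;Z).$$

**Corollary 1 (the price of late fusion).** In the regime of Theorem 3, the optimal risk of late fusion on profile $P$ is $\max_{Q\in\Delta_P}R_Q(Y\mid Z)$. For the logarithmic loss, it is
$$H_P(Y\mid Z)+\mathrm{Syn}(P).$$

*Proof.* For $\mathrm{Coop}_1$, condition (1) says that the law of $(Y,W)$ lies in $\Delta_P$. Every such law occurs, by taking $W$ independent of $Z$ given $Y$. This proves the first claim.

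For the logarithmic loss, choose a finite set of positive probability vectors such that every probability vector $\pi$ has a member $\pi'\ge(1-\tau)\pi$. The loss is bounded on this set, and rounding any prediction to it costs at most $-\ln(1-\tau)$. Apply the first claim to the rescaled loss and let $\tau\to0$. The result is $\max_{Q\in\Delta_P}H_Q(Y\mid Z)$, which is the stated quantity. □

### 4.2 The Optimal Rate of Cooperative Boosting

From now on the loss is zero-one. A *fusion rule* is a family of nonempty sets $S_y\subseteq\mathcal Z^m$. Let $\mathcal P_S$ be the set of profiles for which $Z\in S_Y$ almost surely.

Let $\mathcal Q_y$ be the polytope of laws on $\mathcal Z^m$ whose $m$ one-dimensional marginals are those of some law on $S_y$. Define
$$\rho=\max_{y\ne l}\ \max_{Q\in\mathcal Q_y,\ Q'\in\mathcal Q_l}\ \inf_{0<\lambda<1}\ \sum_zQ(z)^{1-\lambda}Q'(z)^\lambda.$$

The first part of the next lemma is the usual test between two convex sets of distributions [24, 25]. The second part splits that test among the views.

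**Lemma 5.** Let $\rho'>\rho$. For each ordered pair $y\ne l$ there are a function $g_{yl}>0$ on $\mathcal Z^m$ and functions $\alpha_{ylj}$ on $\mathcal Z$ such that:

1. $\mathbb E_Qg_{yl}\le\rho'$ for all $Q\in\mathcal Q_y$, and $\ln g_{ly}$ is a negative multiple of $\ln g_{yl}$;
2. $\sum_j\alpha_{ylj}(z_j)$ is at least $g_{yl}(z)$ everywhere, and at most $\rho'$ on $S_y$.

*Proof.* Fix $\{y,l\}$. The sum in the definition of $\rho$ is continuous, concave in $(Q,Q')$ and convex in $\lambda$. By Sion's minimax theorem [26], a single $\lambda\in(0,1)$ makes it less than $\rho'$ for all $(Q,Q')$. By the weighted arithmetic-geometric mean inequality, this sum equals
$$\inf_{f:\mathcal Z^m\to\mathbb R}\big[(1-\lambda)\mathbb E_Qe^{-\lambda f}+\lambda\,\mathbb E_{Q'}e^{(1-\lambda)f}\big].$$
A second use of the minimax theorem gives one $f$ such that $(1-\lambda)A_1+\lambda A_2<\rho'$, where
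$$A_1=\max_{Q\in\mathcal Q_y}\mathbb E_Qe^{-\lambda f},\qquad A_2=\max_{Q'\in\mathcal Q_l}\mathbb E_{Q'}e^{(1-\lambda)f}.$$
Adding a constant to $f$ makes both maxima equal to $A_1^{1-\lambda}A_2^\lambda<\rho'$. Put $g_{yl}=e^{-\lambda f}$ and $g_{ly}=e^{(1-\lambda)f}$.

For part 2, dualize the equality of marginals in the definition of $\mathcal Q_y$:
$$\max_{Q\in\mathcal Q_y}\mathbb E_Qg_{yl}=\min_\alpha\Big[\max_z(g_{yl}-\alpha)(z)+\max_{z\in S_y}\alpha(z)\Big].$$
Here $\alpha$ ranges over functions of the form $\sum_j\alpha_j(z_j)$. Shift a minimizer by a constant so that the first maximum is zero. □

**Algorithm 2.** Start with weights $\mu_0(i,l)=1$ for $l\ne y_i$. For $t=1,\dots,r$:

1. Give view $j$ the matrix $\mathbf C_{t,j}(i,z)=\sum_{l\ne y_i}\mu_{t-1}(i,l)\,\alpha_{y_ilj}(z)$.
2. Collect the answers $h_t=(h_{t,1},\dots,h_{t,m})$.
3. Update $\mu_t(i,l)=\mu_{t-1}(i,l)\,g_{y_il}(h_t(x_i))$.

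On a point $x$, predict the label $y$ such that $\prod_tg_{yl}(h_t(x))<1$ for all $l\ne y$. By Lemma 5 there is at most one. If there is none, predict a fixed label.

**Theorem 4 (optimal rate).** On every problem with a profile in $\mathcal P_S$, Algorithm 2 has training error at most $(k-1)(\rho')^r$. Moreover,
$$V_{\mathrm{Coop}_r}(\mathcal P_S)\le(k-1)\rho^r\qquad\text{and}\qquad\lim_{r\to\infty}V_{\mathrm{Coop}_r}(\mathcal P_S)^{1/r}=\rho.$$

*Proof.* By Lemma 5 and the optimality of the learners,
$$\sum_{i,l}\mu_t(i,l)\le\sum_{j,i}\mathbf C_{t,j}(i,h_{t,j}(x_i))\le\sum_{j,i}\mathbf C_{t,j}(i,h_j^*(x_i))\le\rho'\sum_{i,l}\mu_{t-1}(i,l).$$
A misclassified example has a final weight of at least $1$. This proves the first claim.

In an imitation, write $W_t$ for the $m$ variables of round $t$. By (1), the law of $W_t$ given $Y=y$ and the earlier rounds lies in $\mathcal Q_y$. So $\mathbb E[\prod_tg_{yl}(W_t)\mid Y=y]\le(\rho')^r$. By Markov's inequality, the decision rule of Algorithm 2 errs with probability at most $(k-1)(\rho')^r$. Let $\rho'\downarrow\rho$.

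Conversely, take $y,l,Q,Q'$ that attain $\rho$, and let $Y$ be uniform on $\{y,l\}$. Given $Y=y$, draw $Z$ from a law on $S_y$ with the marginals of $Q$, and independently draw each $W_t$ from $Q$. Do the same with $S_l$ and $Q'$ given $Y=l$. This is an imitation. Its Bayes risk is that of testing $Q$ against $Q'$ from $r$ independent observations. By Chernoff's theorem [23], the $r$th root of this risk tends to $\inf_\lambda\sum_zQ(z)^{1-\lambda}Q'(z)^\lambda=\rho$. □

Generalization follows as in Theorem 1. When $\rho>0$, apply Theorem 2 with $\varepsilon=1/2$ and with $\beta$ a quarter of the value. It shows that no scheme improves on the rate $\rho$, already for $d$ polynomial in $r$ and $\ln T$.

For example, the conjunction of $m\ge2$ binary views has $\rho=1-1/m$. Indeed, $\mathcal Q_1$ contains only the point mass at $(1,\dots,1)$, and the largest mass that a member of $\mathcal Q_0$ gives to this point is $1-1/m$. So the rate of greedy covering is optimal. A weighted vote for the same rule has margin at most $1/m$, for which the usual edge bound gives only a rate of $1-O(m^{-2})$.

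### 4.3 Comparison with Other Approaches

The next two results justify the two design choices of [1]: exchanging failures, and keeping one matrix per view.

**Proposition 2 (cooperation against isolation).** Let $\mathcal Z=\mathcal Y=\{0,1\}$, and let $b<m/2$ be an integer. Let $\mathcal P$ be the set of profiles in which at most $b$ views err on each example. For $N_r\sim\mathrm{Bin}(r,b/m)$,
$$V_{\mathrm{Coop}_r}(\mathcal P)=\Pr[N_r>r/2]+\tfrac12\Pr[N_r=r/2],\qquad V_{\mathrm{Iso}_r}(\mathcal P)\ge\frac{b}{2(m-b)}.$$

*Proof.* In an imitation for $\mathrm{Coop}_r$, choose an independent uniform view $J_t$ in each round. By (1), $W_{(t,J_t)}$ errs with probability at most $b/m$, given $Y$ and the past. The majority of these $r$ variables, with random ties, gives the upper bound.

For the lower bounds, let $Y$ be uniform and let a uniformly random set of $b$ views err.

For $\mathrm{Coop}_r$, let all the variables of round $t$ equal one copy of $Y$, flipped with probability $b/m$ independently of everything else. This is an imitation, and majority is its Bayes rule.

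For $\mathrm{Iso}_r$, toss one independent coin with success probability $b/(m-b)$. Call view $j$ *confused* if $Z_j\ne Y$ or if the coin succeeds. Given $Y$, the variable $Z_j$ is uniform when the view is confused, and equals $Y$ otherwise.

Draw the variables $W_{(t,j)}$ independently in the same way: uniform if view $j$ is confused, and equal to $Y$ otherwise. Given $Y$ and the status of view $j$, these variables and $Z_j$ are independent and identically distributed, so (1) holds. When the coin succeeds, $W$ is independent of $Y$, and any rule errs with probability $1/2$. □

With three views of which at most one errs, isolated boosting cannot guarantee an error below $1/4$, however long it runs. Cooperation drives the error to zero exponentially fast.

The binomial tail is the bound of Freund's boost-by-majority [4]. In our hard problems, a call to the pooled class $\bigcup_jH_j$ can be simulated by $m$ calls. Hence that bound remains exactly optimal for ordinary parallel boosting with a rational edge, in the regime of Theorem 3, even when the weak learner is an exact minimizer.

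Call a scheme *shared* if in each round it sends one and the same cost matrix to all views, in the spirit of the single distribution of [3]. It can simulate a round of Algorithm 1 in $m$ rounds. This factor is necessary.

**Proposition 3 (separate against shared matrices).** There is a profile with $V_{\mathrm{Coop}_1}=0$ on which every shared scheme with $r\le m$ rounds has worst-case risk at least $(m-r)/(m+1)$.

*Proof.* Let $Y$ be uniform on $\{0,\dots,m\}$, and put $Z_j=j\,\mathbf 1[Y=j]$. Condition (1) forces $W=Z$, so the value is zero.

In Lemma 4, take $G=Z$ and give all $m$ coordinates to every view. On a shared call, all the learners return the same row. After $r$ rounds the scheme has at most $r$ distinct rows. Any $r$ coordinates leave $m+1-r$ equally likely labels indistinguishable. So Lemma 4 applies with $R_0=(m-r)/(m+1)$ and $\delta=0$. □

## 5 Related Works and Discussion

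### 5.1 Related Works

The use of one cost matrix per view is due to Koço and Capponi [1]. Their analysis assumes classifiers with a positive edge, and their evidence for the benefit of cooperation is experimental.

Freund [4], Schapire [5], and Mukherjee and Schapire [6] derive optimal boosters from games against one weak learner. Our certificates play the role of their potentials. An exact lower bound for arbitrary binary boosters with one call per round appears in [7, Ch. 13].

The lower bounds for parallel boosting [8–10] allow many calls per round, and they cover ranges of $d$ and $T$ that ours does not. Their learners need only have an edge. Theorem 2 holds for exact learners, applies to every profile and schedule, and identifies the limiting risk itself.

Collina et al. [11] and Kearns, Roth and Ryu [12] study parties with different features who exchange predictions, and compare them with an additive benchmark. Sharp rates in the networked model are given in [13, 14]. Our lower bound places no restriction on how the returned classifiers are used.

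The quantity in Corollary 1 comes from information decomposition [15, 16], and Kolchinsky [17] gives it a decision-theoretic reading. Worst cases over couplings also appear in robust aggregation [18, 19], where the dependence between the sources is unknown. Here the scheme may know $P$ completely, and the worst coupling is forced by the separate training of the views.

Revealing one layer of a hard instance per round is an idea that goes back at least to Nemirovski [22]. Reverse hypercontractivity and its tensorization are due to Borell [20], and were developed for general product spaces in [21]. The testing problem inside Theorem 4 is solved in [24, 25]. What we add there is its realization by one call per view, and its optimality among all schemes.

### 5.2 Discussion and Improvements

The two bounds use different properties of the learners. Theorem 1 needs only an answer in $H_j$ that costs no more than the reference classifier. Theorem 2 needs only that a call defines a total order on classifiers. The value is therefore the same for these weaker learners and for learners that can optimize arbitrary criteria over their class.

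The linear program has size exponential in $m+|\Pi|$, although it does not depend on the data. Algorithm 2 removes the dependence on the number of rounds, at the price of being optimal only in rate. The lower bound is a worst case over classes accessed through their learners. Classes of small dimension or with special structure can allow faster boosting [27].

## 6 Conclusion and Future Works

The risk that a schedule of cooperation can guarantee is the Bayes risk of its worst imitation. One cost matrix and one call per event attain it, and $\exp(o(\sqrt d))$ calls do not improve on it. This gives the price of late fusion and the optimal rate of cooperative boosting for every noise-free fusion rule.

Two questions remain open. The first is whether the value can be approximated in time polynomial in the number of events. The second is to determine, for each profile, the number of calls at which the value ceases to be a barrier.
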